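# A SHORT REGRET ANALYSIS FOR ADVERSARIAL REINFORCEMENT LEARNING WITH TRANSITION PREDICTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the regret bound $\tilde{\mathcal O}\big(K\sqrt{SAT}\min\{\sqrt{K(1+\kappa)},\sqrt S\}\big)$ for Transition-Prediction Follow-the-Regularized-Leader (TP-FTRL), an algorithm for episodic adversarial Markov decision processes. Here $\kappa$ measures the discrepancy between predicted and observed transitions. A one-step recursion replaces the usual second-order expansion of occupancy measures, and the integrality of visit counts shows that a small discrepancy forces the true transitions to have small effective support. Both branches of the minimum then follow from one calculation. Our discrepancy-dependent branch has one more square root of a logarithm than the explicit bound originally stated. We prove that this correction is necessary: without it, the bound is false.

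## 1 INTRODUCTION

In an episodic adversarial Markov decision process (MDP), a learner faces changing losses under a fixed, unknown transition kernel. We consider $T$ episodes of $K$ steps, with $S$ states, $A$ actions and bandit feedback. Jin et al. (2020) obtained regret $\tilde{\mathcal O}(KS\sqrt{AT})$ by dividing each observed loss by an upper bound on its visitation probability. Anonymous (2027), henceforth *the source paper*, added a possibly inaccurate prediction of the kernel. Its main result, Theorem 4, states that the resulting algorithm TP-FTRL has regret

$$\tilde{\mathcal O}\Big(K\sqrt{SAT}\,\min\big\{\sqrt{K(1+\kappa)},\sqrt S\big\}\Big).$$

The regret analysis there uses nineteen lemmas, three of them quoted from Jin et al. (2020), and treats the two branches separately. This suggests a question:

*Can both branches be obtained from one short argument?*

We give such an argument for the same algorithm, parameters and adaptive adversary.

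### 1.1 Challenges

**Accumulation of transition errors.** The occupancy lemma of Jin et al. (2020) expands a difference of path probabilities twice and bounds the resulting products of errors over pairs of layers. The source paper quotes this lemma for one branch and repeats the expansion for the other.

**A different kernel for each state.** Upper occupancy bounds at different states are attained by different kernels. An $\ell_1$ bound on each plausible kernel therefore does not bound their total error at the same rate. In the proof of the source paper's Lemma 16, the error $e_t$ depends on the target state but is taken outside the sum over target states. The discrepancy-dependent branch needs a different argument.

### 1.2 Contributions

1. **One-step recursion.** We bound the total error of the upper occupancy bounds by a single backward recursion (Lemma 4).
2. **Discrepancy controls support.** We show that $\kappa$ bounds the effective support of the true transitions (Lemma 3). The two branches become two estimates of one quantity.
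3. **Unified guarantee.** We prove the $\tilde{\mathcal O}$ bound above, with all logarithms and lower-order terms displayed (Theorem 1).
4. **A necessary correction.** We show that the explicit logarithmic factor in the source paper's discrepancy-dependent branch is too small, using instances on which our bound is attained (Theorem 2). This result is not used in the proof of Theorem 1.

## 2 RELATED WORK

**Adversarial MDPs with unknown transitions.** The closest analyses are the source paper and Jin et al. (2020), whose expansion remains in use (Zuo & Stradi, 2026). Our treatment of estimator bias and visit counts follows Jin et al. (2020). The implicit-exploration inequality is due to Neu (2015), and FTRL over nested occupancy sets appears in Jin et al. (2022). Recent algorithms achieve $\sqrt S$ dependence without predictions (Kulkarni et al., 2026; Levy et al., 2026), including the optimal leading term $\tilde{\mathcal O}(K\sqrt{SAT})$ (Li & Tsuchiya, 2026; Zhang, 2026). These results concern other algorithms. By Theorem 2, such rates do not hold for TP-FTRL.

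**Confidence sets and effective support.** Likelihood-ratio confidence sets are studied by Emmenegger et al. (2023). Our recursion adapts a device from stochastic MDPs, in which an error is absorbed into a factor $1+1/K$ per layer (Azar et al., 2017). We apply it to a sum of worst-case errors over all target states. Sums of square roots of transition probabilities enter the regret bounds of Bourel et al. (2020). Separating probabilities at the inverse sample size is standard in distribution estimation (Berend & Kontorovich, 2012), and Mourtada (2025) bounds the empirical Hellinger error by an effective support size. Lemma 3 is a pathwise statement in the converse direction.

## 3 PRELIMINARIES

The state space has disjoint layers $\mathcal S_0,\dots,\mathcal S_K$ of sizes $S_0,\dots,S_K$, with $\mathcal S_0=\{s_0\}$, $S_K=1$ and $S=\sum_kS_k$. A kernel assigns to each pair $(x,a)\in\mathcal S_k\times\mathcal A$, $k<K$, a distribution on $\mathcal S_{k+1}$, called its *row*. The true kernel is $P$. The prediction $\tilde P$ is a fixed kernel whose rows have full support.

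In episode $t$, the adversary chooses losses $\ell_t(x,a)\in[0,1]$, possibly depending on earlier episodes. The learner follows a Markov policy $\pi_t$ and sees its trajectory and the losses along it. Let $I_t(x,a)$ indicate a visit to $(x,a)$, and let $\mathbb E_t$ denote expectation given the earlier episodes and $\ell_t$.

The occupancy measure $q^{Q,\pi}(x,a,y)$ is the probability of traversing $(x,a,y)$ under kernel $Q$ and policy $\pi$. Write $q(x,a)=\sum_yq(x,a,y)$ and $q_t=q^{P,\pi_t}$. The regret is

$$\mathrm{Reg}_T=\max_\pi\sum_{t=1}^T\langle q_t-q^{P,\pi},\ell_t\rangle .$$

For $\delta\in(0,1)$, set

$$\alpha=\frac{\delta}{2SA},\qquad \xi=\ln\frac1\alpha,\qquad \iota=\ln\frac{8SAT}{\delta}.$$

The symbols $\lesssim$ and $\asymp$ hide universal constants only.

## 4 LEARNING WITH TRANSITION PREDICTIONS

This section recalls TP-FTRL and states the properties of its confidence sets that we need.

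### 4.1 Empirical Transition Estimation

Let $N_t(x,a)$ count the visits before episode $t$, and put $n_t=\max\{1,N_t\}$. Let $\bar P_t$ be the empirical kernel, with uniform rows at unvisited pairs. The set $\bar{\mathcal C}_t$ consists of the kernels $Q$ satisfying, in every coordinate,

$$|Q-\bar P_t|\le2\sqrt{\bar P_t\,z}+\tfrac{14}3z,\qquad z=\frac{\iota}{\max\{1,N_t-1\}}.\tag{1}$$

The source paper caps this radius at $1$, which defines the same set.

### 4.2 Confidence Sets from Transition Predictions

Let $L_t(Q;x,a)$ be the likelihood under $Q$ of the successors of $(x,a)$ observed before episode $t$. The set $\widehat{\mathcal C}_t$ consists of the kernels with $L_t(Q;x,a)\ge\alpha L_t(\tilde P;x,a)$ at every pair. Define

$$\kappa=\frac1\xi\max_{t\le T,\,x,\,a}N_t(x,a)\,\mathrm{KL}\big(\bar P_t(\cdot|x,a)\,\|\,\tilde P(\cdot|x,a)\big),\qquad\beta=(1+\kappa)\xi,\qquad\lambda=\min\{\beta,\iota\}.$$

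Thus $1\le\xi\le\lambda\le\iota$. The quantities $\kappa,\beta,\lambda$ depend on the whole run, and we use them only in pathwise inequalities.

Squared Hellinger distance is at most KL divergence. Hence every $Q\in\widehat{\mathcal C}_t$ satisfies, at every visited pair,

$$N_t\sum_y\Big(\sqrt{\bar P_t(y)}-\sqrt{Q(y)}\Big)^2\le N_t\,\mathrm{KL}(\bar P_t\|Q)=N_t\,\mathrm{KL}(\bar P_t\|\tilde P)+\ln\frac{L_t(\tilde P)}{L_t(Q)}\le\beta.\tag{2}$$

### 4.3 Nested Confidence Sets

The algorithm uses $\mathcal C_t=\bigcap_{\tau\le t}(\bar{\mathcal C}_\tau\cap\widehat{\mathcal C}_\tau)$. We say that *coverage* holds if $P\in\mathcal C_t$ for all $t\le T$. The next three lemmas are proved in Appendix A.

**Lemma 1.** *Coverage holds with probability at least $1-\delta$.*

**Lemma 2.** *Under coverage, every $Q\in\mathcal C_t$ satisfies*

$$\Big|\sqrt{Q(y|x,a)}-\sqrt{P(y|x,a)}\Big|\le\varepsilon_t(x,a):=10\sqrt{\lambda/n_t(x,a)}.$$

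Summing the resulting errors over $y$ brings in $\sigma(x,a):=\sum_y\sqrt{P(y|x,a)}$, whose square is an effective support size. The minimum in the regret bound comes from the following estimate.

**Lemma 3.** *Let $\Gamma_k=\min\{\beta,S_{k+1}\}$. Under coverage, for all $t\le T$ and $(x,a)\in\mathcal S_k\times\mathcal A$,*

$$\sigma(x,a)\le6\sqrt{\Gamma_k}+S/\sqrt{n_t(x,a)}.$$

### 4.4 TP-FTRL

Let $\Omega_t=\{q^{Q,\pi}:Q\in\mathcal C_t,\ \pi\text{ a Markov policy}\}$. TP-FTRL chooses $\hat q_t\in\Omega_t$ to minimize

$$F_t(q)=\sum_{\tau<t}\langle q,\hat\ell_\tau\rangle+\frac1\eta\sum_{x,a,y}q(x,a,y)\ln q(x,a,y),$$

and plays $\pi_t(a|x)\propto\hat q_t(x,a)$, choosing arbitrarily at states of zero mass. Its loss estimates and parameters are

$$\hat\ell_t=\frac{\ell_tI_t}{u_t+\gamma},\qquad u_t(x,a)=\max_{Q\in\mathcal C_t}q^{Q,\pi_t}(x,a),\qquad\eta=\gamma=\sqrt{\frac{2K\ln(A^2S^3/\delta)}{3SAT}}\asymp\sqrt{\frac{K\xi}{SAT}}.$$

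If $\mathcal C_t$ is empty, the learner plays arbitrarily, and we set $\hat q_t=\hat\ell_t=0$. Otherwise $\hat q_t=q^{Q,\pi_t}$ for some $Q\in\mathcal C_t$, so $\hat q_t\le u_t$. Under coverage, also $q_t\le u_t$.

## 5 THEORETICAL RESULTS

### 5.1 Unified Regret Bound

The main step is a deterministic bound for a single episode (see Appendix B.1 for the proof).

**Lemma 4.** *Under coverage, for every $t\le T$,*

$$\sum_{s,a}(u_t-\hat q_t)(s,a)\le2e\sum_{x,a}q_t(x,a)\Big(2K\,\varepsilon_t(x,a)\,\sigma(x,a)+3S^2\varepsilon_t(x,a)^2\Big).$$

Inserting Lemma 3 and summing over episodes gives the main theorem (see Appendix B.2 for the proof).

**Theorem 1** (Unified Regret Bound)**.** *With probability at least $1-3\delta$, coverage holds and TP-FTRL satisfies*

$$\mathrm{Reg}_T\lesssim B:=K\sqrt{\lambda AT}\sum_{k=0}^{K-1}\sqrt{S_k\Gamma_k}+S^3A\lambda\iota.\tag{3}$$

*In particular,*

$$\mathrm{Reg}_T\lesssim\min\Big\{K^{3/2}\sqrt{(1+\kappa)SAT\,\xi\lambda},\ \ KS\sqrt{AT\lambda}\Big\}+S^3A\lambda\iota,\tag{4}$$

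*whose leading term is $\tilde{\mathcal O}\big(K\sqrt{SAT}\min\{\sqrt{K(1+\kappa)},\sqrt S\}\big)$.*

**Remark 1.** The source paper omits additive terms that are polylogarithmic in $T$. For example, the proof of its Lemma 20 discards $(1+\kappa)S^3A\ln T\ln(SA/\delta)$. Our additive term is at most of that order once $T\ge SA/\delta$. With this convention, the statements compare as follows.

- Bound (4) gives the $\tilde{\mathcal O}$ statements of its Theorems 3 and 4.
- Since $\lambda\le\iota$, the second branch gives its Theorem 1 with the same logarithm.
- Bound (3) gives its Theorem 2, the case $\kappa=0$, with the same logarithm. Indeed, for $T\ge2$, the first episode shows that $\tilde P$ has a point-mass row in every layer. Full support then forces $S_{k+1}=\Gamma_k=1$, and $\lambda=\xi$.
- Our first branch exceeds the explicit expression in its Theorems 3 and 4 by a factor of order $\sqrt\lambda\le\sqrt\iota$. We show next that this factor cannot be removed.

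### 5.2 Necessity of the Logarithmic Factor

**Theorem 2** (Lower Bound for TP-FTRL)**.** *Fix $\delta=1/20$ and an integer $r\ge5$. There is $c_r>0$ such that, for every sufficiently large $d$, some instance with $K=3$, $A=2$, $S=2d+4$ and $T=d^r$ has the following property. With probability at least $3/4$, coverage holds, $\beta\le5d$, and*

$$\mathrm{Reg}_T\ge c_r\,d\sqrt{T\ln d}.$$

The proof is in Appendix C. On this event, the source paper's explicit bound $\mathcal O\big(K^{3/2}\sqrt{(1+\kappa)SAT\ln(SA/\delta)}\big)$ is $\mathcal O(d\sqrt T)$. It therefore cannot hold with the stated probability $1-6\delta=0.7$. Since $r$ is arbitrary, no additive term polynomial in $K,S,A,\kappa,\iota$ repairs it. Bound (4) is attained on these instances up to a constant depending on $r$.

## 6 CONCLUSION

The unified guarantee for TP-FTRL follows from one backward recursion and one estimate of effective support. The proof also identifies the source of the improvement: a small discrepancy certifies that the true rows are concentrated on few states. If Lemma 2 used only the empirical constraints, the same argument would give (4) with $\iota$ in place of $\lambda$.

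## A PROOFS FOR CONFIDENCE SETS

The proof of Theorem 1 uses three standard concentration inequalities.

- **Ville.** A nonnegative supermartingale starting at $1$ ever reaches $1/\alpha$ with probability at most $\alpha$.
- **Azuma–Hoeffding.** For adapted $X_t\in[0,K]$, we have $\sum_{t\le T}(\mathbb E_tX_t-X_t)\le K\sqrt{2T\xi}$ with probability at least $1-e^{-\xi}$.
- **Empirical Bernstein** (Maurer & Pontil, 2009, Theorem 4, applied to an indicator and its complement). Let $\bar p$ be the frequency of an event of probability $p$ in $m\ge2$ independent trials. With probability at least $1-4e^{-b}$,

$$|p-\bar p|\le\sqrt{\frac{2\bar p\,b}{m-1}}+\frac{7b}{3(m-1)}.\tag{5}$$

We may assume that each pair has an i.i.d. sequence of successors drawn in advance, and that its $m$-th visit reveals the $m$-th entry.

### A.1 Proof of Lemma 1

Constraint (1) is vacuous when $N_t\le1$. For larger counts it is (5) with $b=2\iota$. A union bound over coordinates and counts shows that $P$ violates it with probability at most $4S^2ATe^{-2\iota}\le\delta/2$.

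Along the successor sequence of a pair, $L(\tilde P)/L(P)$ is a product of independent nonnegative factors of mean at most $1$. By Ville's inequality, $P$ violates some likelihood constraint with probability at most $SA\alpha=\delta/2$. ∎

### A.2 Proof of Lemma 2

For $p,\bar p\ge0$ and $z>0$,

$$|p-\bar p|\le2\sqrt{\bar pz}+\tfrac{14}3z\quad\Longrightarrow\quad w:=|\sqrt p-\sqrt{\bar p}|\le\tfrac72\sqrt z.\tag{6}$$

Indeed, $|p-\bar p|\ge\max\{w\sqrt{\bar p},w^2\}$. If $\sqrt z<2w/7$, the hypothesis would give $0<|p-\bar p|\le(\frac47+\frac8{21})|p-\bar p|$, which is impossible.

Apply (6) to both $Q$ and $P$, with $z\le2\iota/n_t$. This gives $|\sqrt Q-\sqrt P|\le10\sqrt{\iota/n_t}$. Applying (2) to both gives $|\sqrt Q-\sqrt P|\le2\sqrt{\beta/n_t}$, which also holds trivially at unvisited pairs. ∎

### A.3 Proof of Lemma 3

Write $p=P(\cdot|x,a)$ and $N=N_t(x,a)$. Cauchy–Schwarz gives $\sigma\le\sqrt{S_{k+1}}$, so we may assume that $\Gamma_k=\beta$ and $N\ge1$.

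Each $m\in\{1,\dots,N\}$ equals $N_\tau(x,a)$ for some $\tau\le t$. Every entry of the empirical row at that time is either $0$ or at least $1/m$. If $p(y)\le1/(4m)$, then in both cases $(\sqrt{\bar P_\tau(y)}-\sqrt{p(y)})^2\ge p(y)$. So (2), with $Q=P$, gives

$$\sum_{y:\ p(y)\le1/(4m)}p(y)\le\frac\beta m.$$

Equivalently, if $Y\sim p$ and $Z=1/(2\sqrt{p(Y)})$, then $\Pr(Z\ge\sqrt m)\le\beta/m$. Taking $m=\lfloor v^2\rfloor$ gives $\Pr(Z\ge v)\le2\beta/v^2$ for $1\le v\le\sqrt N$. Therefore

$$\sum_{y:\ p(y)\ge1/(4N)}\sqrt{p(y)}=2\,\mathbb E\big[Z\,\mathbf 1\{Z\le\sqrt N\}\big]\le2\int_0^\infty\min\Big\{1,\frac{2\beta}{v^2}\Big\}dv=4\sqrt{2\beta}\le6\sqrt\beta.$$

The remaining states contribute at most $S/\sqrt N$. ∎

## B PROOFS FOR THE REGRET ANALYSIS

### B.1 Proof of Lemma 4

Let $R^Q(x,s)$ be the probability of visiting $s$ when starting at $x$ under $(Q,\pi_t)$, with $R^Q(x,x)=1$. Define

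$$D(x)=\sum_s\max_{Q\in\mathcal C_t}\big|R^Q(x,s)-R^P(x,s)\big|.$$

Then $D\le S$, and $D$ vanishes on the last layer. Both $u_t(s,a)$ and $\hat q_t(s,a)$ have the form $\pi_t(a|s)R^Q(s_0,s)$ with $Q\in\mathcal C_t$. The left side of the lemma is thus at most $2D(s_0)$.

Fix $x\in\mathcal S_k$ and put $\theta_k=S_{k+1}/S$. For $s$ in a later layer, conditioning on the first step gives

$$(R^Q-R^P)(x,s)=\sum_{a,y}\pi_t(a|x)\Big[Q(y|x,a)\,(R^Q-R^P)(y,s)+(Q-P)(y|x,a)\,R^P(y,s)\Big].$$

For all other $s$ the difference is zero. By Lemma 2 and the AM–GM inequality, coordinatewise,

$$Q\le(1+\theta_k)P+(1+\theta_k^{-1})\varepsilon_t^2,\qquad|Q-P|\le2\varepsilon_t\sqrt P+\varepsilon_t^2.$$

Neither right side depends on $Q$. We can therefore take absolute values, maximize over $Q$ separately for each $s$, and sum over $s$. Using $D(y)\le S$ and $\sum_sR^P(y,s)\le K$, the total coefficient of $\varepsilon_t^2$ is at most $S_{k+1}\big((1+\theta_k^{-1})S+K\big)\le3S^2$. Hence

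$$D(x)\le\sum_a\pi_t(a|x)\Big[(1+\theta_k)\sum_yP(y|x,a)D(y)+2K\varepsilon_t(x,a)\sigma(x,a)+3S^2\varepsilon_t(x,a)^2\Big].$$

This is a Bellman inequality under the true kernel. Unrolling it from $s_0$ and using $\prod_k(1+\theta_k)\le e$ proves the lemma. ∎

### B.2 Proof of Theorem 1

**Concentration.** Consider the following inequalities, the first for each pair and the second for each $k<K$ and $c\in\{\frac12,1\}$:

$$\sum_t\frac{\ell_tI_t}{q_t+\gamma}\le\sum_t\ell_t+\frac\xi\gamma,\tag{7}$$

$$\sum_t\sum_{\mathcal S_k\times\mathcal A}q_tn_t^{-c}\le2\sum_t\sum_{\mathcal S_k\times\mathcal A}I_tn_t^{-c}+2\xi,\tag{8}$$

$$\sum_t\mathbb E_t\langle\hat q_t,\hat\ell_t\rangle\le\sum_t\langle\hat q_t,\hat\ell_t\rangle+K\sqrt{2T\xi}.\tag{9}$$

Each fails with probability at most $\alpha$:

- For (7), put $v=\gamma\ell_t/(q_t+\gamma)$. If $q_t>0$, then $v<1$ and $\mathbb E_te^{vI_t}\le1+q_tv/(1-v)\le1+\gamma\ell_t$. Thus $\mathbb E_te^{vI_t-\gamma\ell_t}\le1$, also when $q_t=0$, and Ville's inequality applies.
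- For (8), $X_t=\sum_{\mathcal S_k\times\mathcal A}I_tn_t^{-c}$ lies in $[0,1]$, so $e^{-X_t}\le1-X_t/2$. Thus $\mathbb E_te^{\mathbb E_tX_t/2-X_t}\le1$, and Ville's inequality applies.
- For (9), $\hat q_t\le u_t$ gives $\langle\hat q_t,\hat\ell_t\rangle\in[0,K]$, and Azuma–Hoeffding applies.

Since $(SA+2K+1)\alpha\le2\delta$, coverage and (7)–(9) hold together with probability at least $1-3\delta$. We work on this event. Because $q_t\le u_t$, (7) gives at every pair

$$\sum_t\hat\ell_t\le\sum_t\ell_t+\xi/\gamma.\tag{10}$$

**FTRL term.** The set $\Omega_t$ is convex. Indeed, a mixture of two of its elements satisfies the flow constraints, so it is the occupancy measure of its induced policy and kernel. Each induced row of positive mass is a mixture of the two original rows, and $\mathcal C_t$ restricts each row separately to a closed convex set.

Since $v\ln v$ has slope $-\infty$ at $0$, the minimizer $\hat q_t$ is positive in every coordinate where some element of $\Omega_t$ is positive. On these coordinates, first-order optimality gives, for $q\in\Omega_t$,

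$$\begin{aligned}F_{t+1}(q)-F_t(\hat q_t)&\ge\frac1\eta\sum_{x,a,y}\Big(q\ln\frac q{\hat q_t}-q+\hat q_t+\eta q\hat\ell_t\Big)\\&\ge\frac1\eta\big\langle\hat q_t,1-e^{-\eta\hat\ell_t}\big\rangle\ \ge\ \langle\hat q_t,\hat\ell_t\rangle-\frac\eta2\sum_{x,a}\hat\ell_t.\end{aligned}$$

The second step minimizes each summand, at $q=\hat q_te^{-\eta\hat\ell_t}$. The third uses $1-e^{-v}\ge v-v^2/2$ and $\hat q_t\hat\ell_t\le1$.

Take $q=\hat q_{t+1}\in\Omega_t$ for $t<T$, take $q=q^{P,\pi}$ for $t=T$, and telescope. The regularizer lies in $[-K\ln(S^2A)/\eta,\,0]$. With (10), we get for every policy $\pi$

$$\sum_t\langle\hat q_t-q^{P,\pi},\hat\ell_t\rangle\le\frac{K\ln(S^2A)}\eta+\frac{\eta SA}2\Big(T+\frac\xi\gamma\Big)\lesssim\sqrt{KSAT\xi}+SA\xi.\tag{11}$$

**Bias term.** Since $q_t,\hat q_t\le u_t$,

$$\langle q_t,\ell_t\rangle-\mathbb E_t\langle\hat q_t,\hat\ell_t\rangle=\sum_{x,a}\frac{q_t\ell_t}{u_t+\gamma}(u_t-\hat q_t+\gamma)\le\sum_{x,a}(u_t-\hat q_t)+\gamma SA.\tag{12}$$

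At the $m$-th visit to a pair, $n_t\ge m/2$, and each layer receives $T$ visits. So (8) and Cauchy–Schwarz give

$$\sum_t\sum_{\mathcal S_k\times\mathcal A}\frac{q_t}{\sqrt{n_t}}\lesssim\sqrt{S_kAT}+\xi,\qquad\sum_t\sum_{\mathcal S_k\times\mathcal A}\frac{q_t}{n_t}\lesssim S_kA\iota.$$

By Lemmas 3 and 4 and $K\le S$,

$$\sum_t\sum_{x,a}(u_t-\hat q_t)\lesssim\sum_k\sum_t\sum_{\mathcal S_k\times\mathcal A}q_t\bigg(K\sqrt{\frac{\lambda\Gamma_k}{n_t}}+\frac{S^2\lambda}{n_t}\bigg)\lesssim B.\tag{13}$$

**Combining the terms.** Since $\Gamma_k\ge1$ and $\lambda\ge\xi$, we have $K\sqrt{SAT\xi}+SA\xi\lesssim B$. Therefore (9) and (11)–(13) yield, for every policy $\pi$,

$$\sum_t\langle q_t,\ell_t\rangle-\sum_t\langle q^{P,\pi},\hat\ell_t\rangle\lesssim B.\tag{14}$$

By (10), replacing $\hat\ell_t$ with $\ell_t$ costs at most $K\xi/\gamma\lesssim B$. This proves (3). Bound (4) follows from $\sum_k\sqrt{S_k\beta}\le\sqrt{KS\beta}$ and $\sum_k\sqrt{S_kS_{k+1}}\le S$. ∎

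## C PROOF OF THEOREM 2

We construct an MDP with a good branch and a slightly worse one. The upper occupancy bounds make the worse branch look better until it has been played a constant fraction of the time. Throughout, $r$ is fixed and $d\to\infty$. Thus $\xi\ge\ln d$, and $\xi$ and $\iota$ are both $\Theta_r(\ln d)$.

**The instance.** Let $\mathcal S_1=\{x_0,\dots,x_d\}$, $\mathcal S_2=\{y_0,\dots,y_d\}$ and $\mathcal A=\{0,1\}$. Below, $i$ and $j$ range over $1,\dots,d$.

- At $s_0$, action $0$ leads to $x_0$, and action $1$ leads to a uniformly random $x_i$.
- Both actions lead from $x_0$ to $y_0$, and from each $x_i$ to a uniformly random $y_j$.
- The loss is $1-\Delta$ at $y_0$, is $1$ at each $y_j$, and is $0$ elsewhere, where $\Delta=d\sqrt{\xi/T}$.

Then $\mathrm{Reg}_T=\Delta\sum_t\pi_t(1|s_0)$. Since $r\ge5$, we also have $B+\xi/\gamma=\mathcal O_r(\Delta T)$.

Let $U$ be the uniform kernel, and take $\tilde P=(1-1/T)P+U/T$. On the support of $P$ we have $(1-1/T)P\le\tilde P\le P$. Hence, for any pair and at most $T$ samples,

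$$L(P)/4\le L(\tilde P)\le L(P).\tag{15}$$

**The discrepancy.** Let $\bar p$ be the empirical distribution of $m$ independent samples from a distribution $p$ on $d$ points. Theorem I.3 of Agrawal (2020) gives $\mathbb E\exp(\frac m2\mathrm{KL}(\bar p\|p))\le2^{d-1}$. So $m\,\mathrm{KL}(\bar p\|p)\le4d$ except with probability at most $e^{-d}$. This divergence is zero for deterministic rows. A union bound over the other $2d+1$ rows and $m\le T$, together with (15), gives $\beta\le\xi+4d+\ln4\le5d$ with probability $1-o(1)$.

**Kernels that remain plausible.** For a constant $C\ge1$ to be chosen, put

$$h=C\Delta=o(1),\qquad M=\Big\lfloor\frac{d\xi}{26h^2}\Big\rfloor=\Big\lfloor\frac{T}{26C^2d}\Big\rfloor.$$

Obtain $Q^j$ from $P$ by moving mass $h/d$ from $y_{j+1}$ to $y_j$ in every row $(x_i,a)$, where $y_{d+1}=y_1$. We claim that, with probability $1-o(1)$, every modified row of every $Q^j$ satisfies both constraints at all sample sizes $m\le M$.

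For the likelihood constraint, $(L(P)/L(Q^j))^3$ is a product of $m$ i.i.d. factors with mean

$$\rho=1+\frac{(1+h)^{-3}+(1-h)^{-3}-2}{d}\in\Big[1,\ 1+\frac{13h^2}d\Big]$$

for small $h$. Apply Ville's inequality to this product divided by $\rho^m$. The ratio $L(P)/L(Q^j)$ reaches $1/\alpha$ at some $m\le M$ with probability at most $\rho^M\alpha^3\le e^{-5\xi/2}\le d^{-5/2}$. A union bound over the $2d^2$ choices of $(i,a,j)$, together with (15), proves this part.

For constraint (1), the cases $m\le1$ and the coordinate $y_0$ are trivial. Otherwise put $p=1/d$ and $z=\iota/(m-1)$, and apply (5) with $b=3\iota/2$. Except with probability $8d^2Te^{-3\iota/2}=o(1)$, all the relevant empirical frequencies satisfy $|p-\bar p|\le\sqrt{3\bar pz}+3.5z$. Since $z\ge\xi/M$, the definition of $M$ and (6) give

$$h/d\le\tfrac15\sqrt{pz}\le0.2\sqrt{\bar pz}+0.7z.$$

These two bounds sum to at most $2\sqrt{\bar pz}+\frac{14}3z$, which proves the claim.

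**The event.** Intersect the two events just obtained with the event of Appendix B.2 and with the following two events:

- Inequality (7) holds at every pair with $\gamma/2$ in place of $\gamma$. The same proof applies.
- At every pair, $\sum_tI_t\le2\sum_tq_t+\xi$. This follows from $\mathbb E_te^{I_t-2q_t}\le1$ and Ville's inequality.

Each of these two fails with probability at most $\delta/2$. The intersection thus has probability at least $1-4\delta-o(1)\ge3/4$, and we work on it.

**The worse branch is played often.** Suppose that every pair $(x_i,a)$ is visited at most $M$ times. By coverage and the claim, $Q^j\in\mathcal C_t$ for all $j$ and $t$. Hence $u_t(y_j,a)\ge(1+h)q_t(y_j,a)$. As $h\le1$,

$$\sum_t\hat\ell_t(y_j,a)\le\frac1{1+h}\sum_t\frac{I_t(y_j,a)}{q_t(y_j,a)+\gamma/2}\le T-\frac{hT}2+\frac{2\xi}\gamma.$$

Apply (14) to the policy that always takes action $1$. The learner's expected loss is at least $1-\Delta$ in each episode, so

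$$(C/2-1)\,\Delta T\lesssim B+\xi/\gamma=\mathcal O_r(\Delta T).$$

Neither the instance nor the implied constants depend on $C$. Choosing $C$ large in terms of $r$ gives a contradiction.

Some pair $(x_i,a)$ is therefore visited more than $M$ times, so $\sum_tq_t(x_i,a)\ge(M-\xi)/2$. Since $q_t(x_i,a)\le\pi_t(1|s_0)/d$,

$$\mathrm{Reg}_T\ge\frac{\Delta d\,(M-\xi)}2=\Omega_r(\Delta T)=\Omega_r\big(d\sqrt{T\ln d}\big).\qquad∎$$
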